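# Schema Integration by Example: Exact Bounds on the Number of Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPHINX system of Barbançon and Miranker learns a conjunctive view definition from yes/no answers. With $n$ candidate predicates, it is guaranteed to converge after $2^n$ labels. We determine how many questions a deterministic learner needs in the worst case over the source data. When the user judges data mappings, the number is exactly $\binom{n}{\lfloor n/2\rfloor}$. If the possible feature vectors are the flats of a matroid, it is exactly the width of the lattice of flats. When the user judges only projected output rows, it is exactly $\binom{n+1}{\lfloor n/2\rfloor+1}-1$. We extend all three values exactly to a known bound on the number of wrong answers. For disjunctive views with truthfully labeled mappings, we find the leading constant. Finally, we give an error-tolerant learner for conjunctions whose cost adapts to the data. It is nearly optimal when the error allowance and the branching of the data are both large.

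## 1. Introduction

A person who knows a business can usually recognize a correct record, even if she cannot write the query that produces it. Barbançon and Miranker [3] built SPHINX on this observation. One user-supplied example yields $n$ candidate selection and join predicates ($pf$ in their notation). The system then proposes further examples, which the user accepts or rejects.

Their analysis has two parts. With correct labels, the system never loses the target view. Once all $2^n$ feature vectors have been labeled positive, negative or missing, it has converged. This leaves open how many questions the user really has to answer. The difficulty is that examples must come from the sources, so the most informative example may not exist.

Consider also a catalog that lists the products having a five-star review, but omits the reviews. The user may know that a product belongs in the catalog without knowing which review qualifies it. Her answer then concerns several feature vectors at once. Section 4.2 of [3] defines labels through output rows in this way, whereas its correctness proof uses labels of individual mappings. We treat both kinds of question and find that their costs differ.

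Throughout, let

$$W=\binom{n}{\lfloor n/2\rfloor},\qquad H=\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}=\binom{n+1}{\lfloor n/2\rfloor+1}.$$

| Target | User judges | Data range over | Questions |
|---|---|---|---|
| conjunction | mappings | all sets of feature vectors | exactly $W$ |
| conjunction | mappings | all sets of flats of a matroid | exactly its width |
| conjunction | output rows | all data and projections | exactly $H-1$ |
| disjunction of conjunctions | mappings | all sets of feature vectors | $(2+O(n^{-1/2}))W$ |

Table 1 – Optimal worst-case number of questions, with truthful answers

The upper bounds hold on every data set of the stated kind. The lower bounds use particular data sets, and other data may be much easier. We therefore also prove a bound that depends on the data at hand.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 gives a rule for choosing examples, and Section 5 proves it correct and worst-case optimal. Section 6 handles projection and disjunction. Section 7 gives the data-dependent bound, and Section 8 concludes. The longer proofs are in the Appendix.

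## 2. Related Work

SPHINX combines Mitchell's version spaces [14] with membership queries in the sense of Angluin [2]. Abouzied et al. [1] learn richer queries from examples that the system may construct freely. Bonifati, Ciucanu and Staworko [4] infer equijoins from existing tuples. They identify uninformative tuples and propose several strategies, including a top-down one. Our rule in Section 4 refines the top-down idea, and the refinement is needed for the exact bound.

Bshouty, Drachsler-Cohen, Vechev and Yahav [5] study the equivalent problem of learning a disjunction of arbitrary predicates. For a branching parameter $\Delta$, they prove that $\Delta$ questions are necessary and that their algorithm SPEX asks at most $n\Delta$. Bshouty and Makhoul [6] improve the approximation ratio when time polynomial in the number of inequivalent queries is allowed. For $m$ distinct feature vectors and truthful answers, Section 7 gives $2\Delta\ln m+n+2$ questions in time polynomial in $n$ and $m$.

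Earlier results approximate several entries of Table 1. It suffices to label the vectors that are not intersections of others, and Kleitman's theorem on union-free families [11] bounds their number by $(1+o(1))W$. The bounds of Moshkov [15] and Hegedüs [9] locate the optimum within a factor $2+o(1)$ when there are at most $2^n$ hypotheses and the optimum is $2^{n-o(n)}$. Hansel [8] learns any monotone function with $H$ questions, provided that all $2^n$ vectors can be asked. On arbitrary data, the method of Linial and Saks [12] needs $O(W)$. To our knowledge, the exact values in Table 1 and the leading constant for arbitrary data are new.

We borrow Hansel's chain partition, but apply it to hypotheses rather than examples. Our repetition and adversary arguments for wrong answers are standard in searching with lies [16]. Section 7 uses multiplicative weights [13] and the idea of querying a heavy branch, both familiar from searching in trees and graphs [7].

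## 3. The Query Discovery Model

### 3.1 Pools and Questions

Number the predicates by $[n]=\{1,\dots,n\}$, with $n\ge1$. A data mapping is a tuple of source objects. We identify its feature vector with the set $x\subseteq[n]$ of predicates that it satisfies. A conjunctive query is a set $q\subseteq[n]$, and it *selects* $x$ if $q\subseteq x$.

**Definition:** *Pool*

The pool $X$ is the set of feature vectors that occur in the data, and $m=|X|$.

The learner is given $X$ as a list, so missing vectors never reach the user. Our running times do not include the computation of this list.

**Definition:** *Mapping question, row question*

A mapping question asks whether the target selects a given $x\in X$. A row question asks whether a given output row belongs to the target view.

Only Section 6.1 uses row questions. Learners are deterministic. A learner is *correct* if its output agrees with the target on every available question. With either kind of question, the output then defines the target view.

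### 3.2 Dependent Predicates

Recall that a *flat* of a matroid is a set whose rank increases whenever an outside element is added. Intersections of flats are flats.

**Definition:** *Width*

The width $\omega(M)$ of a matroid $M$ on $[n]$ is the largest number of pairwise incomparable flats.

In the free matroid every set is a flat, and the width is $W$ by Sperner's theorem [17]. This case places no restriction on the predicates.

For equality predicates, form a graph whose vertices are the attributes and constants and whose edges are the predicates. Equality is transitive, so every feature vector is a flat of the cycle matroid of this graph. For example, all equalities among $a$ attributes give $n=\binom a2$ and width at most $a^a=2^{O(\sqrt n\log n)}$.

### 3.3 Wrong Answers

A learner *tolerates $e$ errors* if it is correct whenever at most $e$ answers are wrong. It knows $e$ and may repeat questions. Each wrong answer counts separately.

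**Definition:** *Star*

A star with $p$ petals consists of targets $q_0,q_1,\dots,q_p$. Each $q_j$ with $j\ge1$ is distinguished from the center $q_0$ by some question, and no question distinguishes two of them from $q_0$.

All of our lower bounds come from Lemma 1.

**Lemma 1:** *If there is a star with $p\ge1$ petals, every learner that tolerates $e$ errors asks at least $(e+1)p+e$ questions in the worst case.*

*Proof.* Answer the first $(e+1)p-1$ questions according to $q_0$. Some petal $q_j$ disagrees with at most $e$ of these answers. Answer the next $e$ questions according to $q_j$. Throughout, the center and some petal each disagree with at most $e$ answers, so the learner cannot stop. ∎

Lemma 2 gives the matching upper bound.

**Lemma 2:** *If $p$ truthfully answered questions suffice, then $(e+1)p+e$ questions suffice to tolerate $e$ errors.*

*Proof.* Repeat each question until one answer has appeared $e+1$ times. That answer is true. The whole run has at most $(e+1)p$ true answers and $e$ wrong ones. ∎

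## 4. Example-Based Learning with the Rank Rule

Fix a matroid $M$ on $[n]$, with rank function $r$, such that every member of $X$ is a flat. The learner keeps the most specific vector $s$, initially $[n]$, and the set $N$ of rejected vectors, initially empty. It does not keep the most general set of [3].

**Definition:** *Open vector*

A vector $x\in X$ is open if $s\not\subseteq x$ and there is no $y\in N$ with $x\cap s\subseteq y$.

**Algorithm-1. Rank rule**

- While an open vector exists, ask about one that maximizes $r(x\cap s)$.
  - If it is accepted, replace $s$ by $x\cap s$.
  - If it is rejected, add $x$ to $N$.
- Output $s$.

No vector is asked twice. The running time is polynomial in $n$ and $m$ whenever ranks can be computed in polynomial time, as they can for free and cycle matroids.

Choosing $x\cap s$ to be merely maximal under inclusion is not enough. Take the free matroid with $n=3$, the pool $\{\{1\},\{2\},\{3\},\{2,3\}\}$ and the target $\{2,3\}$. That weaker rule may begin with $\{1\}$, and it then asks four questions. Algorithm-1 asks $W=3$.

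## 5. Correctness and Convergence

Theorem 1 says that the stopping condition is sound.

**Theorem 1:** *For a conjunctive target and truthful answers, the output of Algorithm-1 selects exactly the mappings that the target selects.*

*Proof.* The target $q$ lies in every accepted vector, so $q\subseteq s$. At termination, let $x\in X$. If $s\subseteq x$, both queries select $x$. Otherwise $x\cap s\subseteq y$ for some rejected $y$. Then $q\subseteq x$ would imply $q\subseteq y$, so neither query selects $x$. ∎

Lemma 3 charges every question, whether accepted or rejected, to a different member of one antichain. It is proved in the Appendix.

**Lemma 3:** *If Algorithm-1 asks $T$ questions, then $M$ has $T$ pairwise incomparable flats.*

Theorem 2 replaces the bound $2^n$ of [3] by the optimal one.

**Theorem 2:** *Let $M$ be a matroid of positive rank on $[n]$, and let $e\ge0$. On every pool of flats of $M$, Algorithm-1 with repetition learns a conjunctive target, tolerates $e$ errors, and asks at most*

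$$(e+1)\,\omega(M)+e$$

*mapping questions. On some pool of flats, every learner that tolerates $e$ errors needs this many. In particular, the exact value for unrestricted pools is $(e+1)W+e$.*

*Proof.* Theorem 1 and Lemmas 2 and 3 give the upper bound.

For the lower bound, take an antichain of $\omega(M)$ flats other than $[n]$. One exists because the rank is positive. Let the pool consist of these flats and the initial example $[n]$. Viewed as targets, the flats are the petals of a star with center $[n]$, and Lemma 1 applies. ∎

This pool can be realized with equality predicates. Suppose that the attributes range independently over an infinite domain. The initial example satisfies every predicate, so each component of the predicate graph contains at most one constant. Given a flat, assign to each of its components the constant it contains, or a fresh value if it has none. Exactly the predicates of the flat then hold.

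With one object set, we create one such object per flat. With two object sets and only join predicates between them, we create one pair per flat, using disjoint values. Mixed pairs add only the empty vector, which preserves the star. For other Cartesian products of sources we claim only the upper bound.

## 6. Larger Classes of Views

### 6.1 Projection

Let $\mathrm{View}(q)$ be the set of output rows produced by $q$. Our upper bound uses only the property

$$q\subseteq q'\ \Longrightarrow\ \mathrm{View}(q')\subseteq \mathrm{View}(q).\tag{1}$$

It therefore covers projection and any other fixed monotone processing of the selected mappings. An accepted row may have several derivations, so there need not be a single most specific hypothesis. We work instead with the following classical partition.

**Lemma 4 (Hansel [8]):** *The subsets of $[n]$ can be partitioned into chains with two properties.*

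- *Each chain has exactly one member of each size $j,j+1,\dots,n-j$, for some $j$.*
- *If $a\subset b\subset c$ are consecutive members of a chain, then $a\cup(c\setminus b)$ lies in a strictly shorter chain.*

**Definition:** *Convex family, potential*

A family $Q$ of subsets is convex if $a\subseteq b\subseteq c$ and $a,c\in Q$ imply $b\in Q$. Its potential is

$$\Phi(Q)=\sum_C\min(2,|C\cap Q|),$$

where $C$ ranges over the chains of Lemma 4.

Lemma 5 bounds the number of questions by the potential, whichever rows the data happen to offer. The learner guesses a view and defends it against the other hypotheses, shortest chain first. The Appendix shows that a refuted guess always lowers the potential by at least the number of questions spent on it.

**Lemma 5:** *Assume (1). If the target lies in a known convex family $Q$, then $\Phi(Q)-1$ truthfully answered row questions identify its view.*

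Theorem 3 gives the exact cost, also when a bound on the size of the query is known.

**Theorem 3:** *Suppose the target is known to have at most $k$ predicates, where $1\le k\le n$. Put*

$$\kappa=\min(k,\lfloor n/2\rfloor+1),\qquad p=\binom{n+1}{\kappa}-1.$$

*Under (1), at most $(e+1)p+e$ row questions suffice to tolerate $e$ errors. This many are necessary for some selection-projection view over one object set. For $k=n$ and $e=0$, the exact value is $H-1$.*

The proof is in the Appendix. This learner may evaluate all $2^n$ candidate views, so it takes exponential time.

### 6.2 Disjunction

Disjunction is listed as future work in [3]. We return to mapping questions and let the target be any monotone Boolean function of the predicates. Call a vector *undetermined* if it contains no accepted vector and is contained in no rejected one.

**Algorithm-2. Balanced rule**

- For each undetermined $x\in X$, count its undetermined proper subsets and its undetermined proper supersets in $X$.
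- Ask about an $x$ that maximizes the smaller count. Repeat until no undetermined vector remains.
- Output the disjunction of the conjunctions given by the accepted vectors.

We use one published estimate.

**Lemma 6 (Kleitman [10]):** *Every family $F$ of subsets of $[n]$ contains at least $(|F|-W)\,n/2$ pairs $a\subsetneq b$.*

Theorem 4 says that missing examples raise Hansel's bound by at most a lower-order term. It is proved in the Appendix.

**Theorem 4:** *For every pool and monotone target, with truthful answers, Algorithm-2 is correct and asks at most $(2+O(n^{-1/2}))W$ mapping questions. On some pool, every correct learner needs at least $H=(2-O(1/n))W$.*

## 7. Sample Selection for a Given Pool

We return to conjunctive targets and mapping questions. On a particular pool the optimum may be far below $W$, and repeating every question may be wasteful.

**Definition:** *Branching number*

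For $s\subseteq[n]$, count the inclusion-maximal members of $\{x\cap s: x\in X,\ s\not\subseteq x\}$. The branching number $\Delta$ is the largest such count.

This is the parameter of [5]. We assume $\Delta\ge1$, since otherwise no question is needed.

Fix a rational $\eta>0$. The learner keeps $s$, initially $[n]$, and gives each vector a number of *strikes*, initially zero. A vector $y$ is *active* if $s\not\subseteq y$ and it has at most $e$ strikes. With $j$ strikes its weight is $(1+\eta)^{-j}$. A vector $x$ *dominates* $y$ if $y\cap s\subseteq x$.

**Algorithm-3. Weighted rule**

- While an active vector exists, choose $x\in X$ with $s\not\subseteq x$ that dominates the most active weight, and ask about it.
  - If the answer is no, give one strike to each active vector that $x$ dominates.
  - If the answer is yes, repeat the question until, within this run, the answers are tied or yes leads by $e+1$. In the latter case, replace $s$ by $s\cap x$.
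- Output $s$.

Theorem 5 shows that the error allowance is added to the logarithmic search cost, rather than multiplying it. It is proved in the Appendix.

**Theorem 5:** *For conjunctive targets and fixed $\eta$, Algorithm-3 tolerates $e$ errors, runs in time polynomial in $n$, $m$ and $e$, and asks at most*

$$(1+\eta)\,\Delta\left(e+\frac{\ln m}{\eta}\right)+(n+2)(e+1)$$

*mapping questions. On the same pool, every learner that tolerates $e$ errors needs at least $(e+1)\Delta+e$.*

Consequently, Algorithm-3 is within a factor $1+3\eta+\eta^2$ of the best strategy for the given pool whenever $\Delta\ge(n+2)/\eta$ and $e\ge\eta^{-2}\ln m$.

## 8. Conclusion

We have replaced the convergence bound of SPHINX by exact worst-case values, for both meanings of a labeled example and for any known bound on wrong answers. For unrestricted predicates, judging output rows instead of mappings costs a factor that tends to two.

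Two questions remain open. We do not know whether exactly $H$ mapping questions suffice for disjunctive targets on every pool. We also do not know the exact cost of row questions when the predicates are constrained by a matroid.

## Appendix

### Proof of Lemma 3

Let $x_t$ be the $t$-th question, let $s_t$ be the value of $s$ just before it, and put $F_t=x_t\cap s_t$. All of these sets are flats. If $x_t$ is accepted, choose $z_t\in s_t\setminus F_t$. Define

$$Z_t=\{z_u: u<t,\ x_u\text{ accepted}\},\qquad G_t=\mathrm{cl}(F_t\cup Z_t),$$

where $\mathrm{cl}$ is closure in $M$. We show that $G_1,\dots,G_T$ are distinct and pairwise incomparable.

First, every $A\subseteq s_t$ satisfies

$$r(A\cup Z_t)=r(A)+|Z_t|.\tag{2}$$

To see this, add the elements of $Z_t$ from latest to earliest. When $z_u$ is added, everything already present lies in the flat $s_{u+1}$, which omits $z_u$. Each addition therefore raises the rank by one.

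If $i\in G_t\cap s_t$, apply (2) to $F_t$ and to $F_t\cup\{i\}$. These two sets have the same rank, so $i\in F_t$. Hence

$$G_t\cap s_t=F_t.\tag{3}$$

Next, $r(G_t)=r(F_t)+|Z_t|$ is nonincreasing in $t$:

- After a rejection, $s$ and $Z$ are unchanged and the set of open vectors shrinks. The rank rule gives $r(F_{t+1})\le r(F_t)$.
- After an acceptance, $F_{t+1}$ is a proper subflat of $s_{t+1}=F_t$. Its rank is smaller by at least one, while $|Z|$ grows by one.

Now suppose that $u<t$ and that one of $G_u,G_t$ contains the other. They are flats and $r(G_t)\le r(G_u)$, so $G_t\subseteq G_u$.

- If $x_u$ was accepted, then $z_u\in G_t\cap s_u\subseteq F_u$ by (3). This contradicts the choice of $z_u$.
- If $x_u$ was rejected, then $F_t\subseteq G_u\cap s_u=F_u\subseteq x_u$. This contradicts the openness of $x_t$. ∎

### Proof of Lemma 5

We use induction on $|Q|$. Call a hypothesis a *survivor* if it lies in $Q$ and agrees with all answers so far. By (1), the survivors always form a convex family, and:

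(∗) An answer that eliminates $q$ eliminates either all subsets of $q$ or all supersets of $q$.

**A round.** Order the chains that meet $Q$ by nondecreasing full length, and let $C_1$ be the first. Choose $q^*\in C_1\cap Q$, and let $E$ be the set of members of $Q$ with the same view as $q^*$.

To *challenge* a survivor $q\notin E$, ask about a row on which the views of $q$ and $q^*$ differ. If the answer agrees with $q^*$, it eliminates $q$ and keeps all of $E$. Otherwise it is a *refutation*: it eliminates all of $E$ and ends the round.

We process the chains in order. A chain is *completed* when its turn ends without a refutation and all its survivors lie in $E$.

When the turn of a chain begins, its survivors are consecutive members $c_1\subset\dots\subset c_\ell$. For $1<i<\ell$, put

$$d_i=c_{i-1}\cup(c_{i+1}\setminus c_i).$$

Then $c_{i-1}\subset d_i\subset c_{i+1}$ and $|d_i|=|c_i|$. By convexity $d_i$ survives. By Lemma 4 it lies on a shorter chain, which has been completed. Thus $d_i\in E$. The same argument shows that $\ell\le2$ on $C_1$.

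**Processing one chain.**

- If $\ell\le3$, challenge the survivors outside $E$ one at a time. Begin with $c_2$ if $\ell=3$ and $c_2\notin E$.
- If $\ell\ge4$, challenge the largest of $c_1,\dots,c_{\ell-2}$ outside $E$, if there is one. Then challenge the smallest survivor outside $E$ among $c_{\ell-1},c_\ell$, if there is one.

This procedure has three properties.

*(a) It completes the chain, or meets a refutation, within $\min(2,\ell)$ questions.*

This is clear for $\ell\le2$. Let $\ell=3$. If $c_2\in E$, at most two members need a challenge. Otherwise, eliminating $c_2$ also eliminates an end, by (∗).

Let $\ell\ge4$. Each $c_j$ with $j\le\ell-2$ is a subset of $d_{j+1}\in E$. By (∗), an answer that eliminates $c_j$ and keeps $E$ eliminates all subsets of $c_j$. Likewise, $c_{\ell-1}$ and $c_\ell$ contain $d_{\ell-2}\in E$, so each is eliminated together with its supersets. Two challenges therefore suffice.

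*(b) It asks at most $\min(2,\ell)-1$ questions if $\ell\le2$ and some $c_i$ is in $E$, or if $\ell=3$ and $c_1$ or $c_3$ is in $E$.*

Only $\ell=3$ needs an argument. If $c_2\in E$, at most one member lies outside $E$. Otherwise, an answer that eliminates $c_2$ and keeps $E$ keeps one end, and so eliminates the other.

*(c) If $\ell\le3$ and the second question is a refutation, at most one member of the chain survives.*

For $\ell=2$, the first answer eliminated a member. For $\ell=3$ and $c_2\notin E$, it eliminated two. For $\ell=3$ and $c_2\in E$, it eliminated an end, and the refutation eliminates $c_2$.

**Surplus.** Give each chain $C$ the budget $b(C)=\min(2,|C\cap Q|)$, which is at least $\min(2,\ell)$. The *surplus* of a completed chain is its budget minus the number of questions asked on it. By (a), every surplus is nonnegative. By (b), the surplus of $C_1$ is at least one.

*Claim.* If the completed chains contain members of $E$ of two different sizes, their total surplus is at least two.

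Let $C$ be the first completed chain containing a member of $E$ whose size is not $|q^*|$. If $C=C_1$, both its survivors lie in $E$, and its surplus is two.

Otherwise, every $d_i$ defined for $C$ lies in $E$ on an earlier chain, and so has size $|q^*|$. The $d_i$ have distinct sizes, so $\ell\le3$. If $\ell=3$, then $|c_2|=|d_2|=|q^*|$, and the member in question is $c_1$ or $c_3$. In each case (b) gives $C$ a surplus of at least one, in addition to that of $C_1$. This proves the claim.

**The cost of a round.** If every chain is completed, all survivors lie in $E$. The view is then known, and at most $\Phi(Q)-1$ questions have been asked. This also covers the base case $|Q|=1$.

Otherwise, suppose the $j$-th question on a chain $C$ is a refutation, and let $Q'$ be the family of survivors. Consider

$$\delta=j+\min(2,|C\cap Q'|)-b(C).$$

The surplus of the completed chains is at least $\delta$:

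- If $C=C_1$, then $\ell=2$, $j=1$, and $q^*$ is eliminated. So $\delta\le0$.
- If $C\ne C_1$ and $\ell\le3$, then $\delta\le1$. This is immediate for $j=1$ and follows from (c) for $j=2$. The surplus of $C_1$ covers it.
- If $\ell\ge4$, then $\delta\le j\le2$. The sets $d_2,d_3\in E$ have different sizes and lie on completed chains, so the claim covers it.

The completed chains contain no member of $Q'$, and the contributions of later chains to the potential have not increased. The round has therefore used at most $\Phi(Q)-\Phi(Q')$ questions. The family $Q'$ is convex, contains the target, and is smaller than $Q$. By induction, $\Phi(Q')-1$ further questions suffice. ∎

### Proof of Theorem 3

The family $Q=\{q:|q|\le k\}$ is convex. For every chain $C$ of Lemma 4, $\min(2,|C\cap Q|)$ is the number of members of $C$ of size $\kappa-1$ or $\kappa$:

- If $k\le\lfloor n/2\rfloor$, a chain meeting $Q$ passes through size $k$. It has a second member in $Q$ exactly when it passes through size $k-1$.
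- If $k>\lfloor n/2\rfloor$, a one-member chain lies at size $\kappa-1$. Every other chain passes through both sizes.

Thus $\Phi(Q)=\binom n{\kappa-1}+\binom n\kappa=p+1$. Lemmas 5 and 2 give the upper bound.

For the lower bound, take objects with an identifier and $n$ Boolean attributes. Predicate $i$ says that attribute $i$ equals one, and the view projects onto the identifier. Fix a set $q_0$ of size $\kappa-1$, and create the following objects.

- For each $A\ne q_0$ of size $\kappa-1$, one object with identifier $A$ and feature vector $A$.
- For each $B$ of size $\kappa$ and each $i\in B$, one object with identifier $B$ and feature vector $[n]\setminus\{i\}$.
- The initial example, with feature vector $[n]$ and an identifier of its own.

Row $A$ is in $\mathrm{View}(q)$ exactly when $q\subseteq A$. Row $B$ is absent exactly when $B\subseteq q$. Among targets of sizes $\kappa-1$ and $\kappa$, row $A$ therefore distinguishes only $A$ from $q_0$, and row $B$ distinguishes only $B$. These targets form a star with $p$ petals, and Lemma 1 applies. ∎

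### Proof of Theorem 4

At termination, every vector of $X$ contains an accepted vector or is contained in a rejected one. Monotonicity gives correctness.

Suppose $u$ vectors are undetermined, and let $g$ be the maximum computed by Algorithm-2. Each undetermined vector has at most $g$ undetermined proper supersets or at most $g$ undetermined proper subsets. One of these two conditions holds on a family $F$ with $|F|\ge u/2$. This family contains at most $g|F|$ comparable pairs, so Lemma 6 gives

$$g\ \ge\ \frac n2\left(1-\frac{W}{|F|}\right)\ \ge\ \frac n2\left(1-\frac{2W}{u}\right).$$

Either answer to the next question determines at least $g+1$ vectors.

For $n\ge16$, put $u_0=2W/(1-2/\sqrt n)$ and divide the run into three stages.

- While $u>4W$, we have $g\ge n/4$. This stage has at most $4\cdot2^n/n$ questions.
- While $u_0<u\le4W$, we have $g\ge\sqrt n$. This stage has at most $4W/\sqrt n$ questions.
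- At most $u_0$ questions remain.

Since $2^n=O(W\sqrt n)$, the total is at most $(2+O(n^{-1/2}))W$.

The lower bound is the classical one. Let the pool consist of all sets of sizes $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+1$. Take as center the function that accepts exactly the sets of size greater than $\lfloor n/2\rfloor$. Changing its value on any one member of the pool preserves monotonicity. This gives a star with $H$ petals, and Lemma 1 applies. ∎

### Proof of Theorem 5

*Correctness.* The set $s$ changes only after $e+1$ affirmative answers about one vector, so the target $q$ always satisfies $q\subseteq s$. If $q\subseteq y$ and $x$ dominates $y$, then $q\subseteq y\cap s\subseteq x$. Every strike against a selected vector therefore comes from a wrong answer, and such a vector receives at most $e$ strikes. At termination it is inactive, so it contains $s$. Conversely, every vector containing $s$ contains $q$.

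*Runs that begin with yes.* A run containing $j$ answers of no has length $2j$ if it ends in a tie, and $2j+e+1$ otherwise. Both answers occur at least $j$ times, so the run contains at least $j$ wrong answers. Each run that does not end in a tie shrinks $s$, which happens at most $n$ times. These runs use at most $n(e+1)+2e$ questions in total.

*The other questions.* For each active $y$, the set $y\cap s$ lies in one of at most $\Delta$ maximal sets $x\cap s$ with $s\not\subseteq x$. The chosen vector thus dominates at least a $1/\Delta$ fraction of the active weight. An answer of no multiplies the active weight by at most

$$1-\frac{\eta}{(1+\eta)\Delta}.$$

The active weight starts at most $m$ and never increases. It is at least $(1+\eta)^{-e}$ while the algorithm continues. If there are $T\ge1$ such answers, then just before the last one,

$$(1+\eta)^{-e}\le m\exp\left(-\frac{(T-1)\eta}{(1+\eta)\Delta}\right).$$

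Using $\ln(1+\eta)\le\eta$, we obtain

$$T\le1+(1+\eta)\,\Delta\left(e+\frac{\ln m}{\eta}\right).$$

Adding the two counts gives the stated bound. Since $\Delta\le m$ and each weight has $O(e+1)$ bits, the running time is polynomial.

*Lower bound.* Following [5], choose $s$ attaining $\Delta$, with maximal sets $t_1,\dots,t_\Delta$. A vector $x$ distinguishes the target $t_j$ from the target $s$ exactly when $t_j\subseteq x$ and $s\not\subseteq x$. By maximality, this means $x\cap s=t_j$. These targets form a star with $\Delta$ petals, and Lemma 1 applies. ∎
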